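# A Characterization of Polynomial Preference Elicitation for Valuations with Real Parameters, and Unions of Exponentially Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value queries can reduce the communication in a combinatorial auction when the bidders' valuations are structured. Santi, Conitzer and Sandholm showed that a union of polynomially many easy-to-elicit classes is easy to elicit, and left open the characterization of such classes. The characterizations known from concept learning pay for the logarithm of the number of valuations, which is infinite when parameters are real. In this paper, we characterize polynomial-query elicitation for every class described by polynomially many real parameters using arithmetic, exponentials, logarithms and comparisons. We also extend the union theorem to exponentially many classes. With $m$ items, if every $m(q+1)$ out of $K$ such classes can be elicited together with $q$ queries, then $O((q+1)(\mathrm{poly}(m)+\log K))$ queries suffice for all $K$. Polynomial elicitation still follows when the factor $m$ in the hypothesis is lowered to $m/\log m$, and this threshold is sharp. Finally, we show that the characterization fails for unrestricted classes.

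## 1 Introduction

In a combinatorial auction with $m$ items, a bidder has a value for each of $2^m$ bundles. Finding an optimal allocation requires exponential communication in general [16]. For this reason, research on preference elicitation has looked for restricted classes of valuations that can be learned from few simple questions [3, 17, 19].

### 1.1 Earlier work on full elicitation

We consider *full* elicitation with *value queries*: the elicitor asks for the values of bundles of its choice, and must determine the entire valuation. Let $Q(\mathbf C)$ be the number of queries needed for the class $\mathbf C$.

Santi, Conitzer and Sandholm [17, Theorems 5 and 6] proved the tight bound
$$Q(\mathbf C_1\cup \mathbf C_2)\le Q(\mathbf C_1)+Q(\mathbf C_2)+1 .$$
For $K$ classes this gives a cost linear in $K$. They also gave necessary conditions for polynomial elicitation, such as polynomial teaching dimension. They showed that these conditions are not sufficient, and asked for sufficient ones.

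Finite classes are well understood. Moshkov [15] and Hegedüs [8] proved $Q(\mathbf C)=O(X\log|\mathbf C|/\log X)$, where $X$ is the extended teaching dimension. Hellerstein et al. [10] gave a related characterization by certificates. Other bounds multiply $\log|\mathbf C|$ by a parameter that measures how evenly one query can split the candidates [4, 18]. Amin, Kearns and Syed [1] use such a parameter, the haystack dimension, for maximizing real-valued functions. Recently, Arunachalam, Gilani and Mande [2] identified the fractional versions of the two parameters up to constants, and obtained a sharper randomized bound for Boolean classes, again proportional to $\log|\mathbf C|$. Chase and Freitag [5] treat infinite Boolean classes through the Littlestone dimension, in a model with equivalence queries.

The factor $\log|\mathbf C|$ is harmless for Boolean classes, where it is itself a lower bound. For valuations this is false. The additive valuations form an uncountable class, yet $m$ queries elicit them.

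### 1.2 Our contribution

Our results are the following.

- We introduce *tame* classes. We prove that every class with a polynomial-size description in terms of real parameters is tame (Theorem 1), and so is every class elicitable in polynomial time (Theorem 2).

- We prove a union theorem for tame classes whose cost is logarithmic in the number of classes (Theorem 4). It determines when a union of $2^{\mathrm{poly}(m)}$ classes is easy to elicit by looking only at unions of polynomially many of them. We show that the number that must be looked at is essentially optimal (Theorem 5).

- We give four necessary and sufficient conditions for a tame class to be elicitable with polynomially many queries (Theorem 7). For tame classes, this solves the problem posed in [17].

- We extend the Moshkov–Hegedüs bound to infinite classes, with only an additive charge for the dimension (Theorem 8). For a union of $K$ convex classes, $X$ determines $Q$ within a factor $O(\log 2K)$.

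- We show that tameness cannot be dropped: there is a class with $X\le 3$ that needs $2^m-2$ queries (Theorem 9).

We also settle the two specific questions left open in [17], on interval valuations with unknown order (Theorem 6) and on non-inferable sets (end of Section 5). Like the union theorem of [17], our general results bound the number of queries and not the time needed to choose them.

## 2 Preliminaries

Let $I$ be a set of $m\ge2$ items. A *valuation* is a function $f:2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $Q(\mathbf C)$ for the worst-case number of value queries of the best deterministic elicitor for $\mathbf C$. In asymptotic statements, a class is a sequence of classes indexed by $m$. As in [17], PQE consists of the classes with polynomial $Q$, PTE of those elicitable in polynomial time, and NPQE of those with polynomial teaching dimension. The symbol $\log$ denotes the base 2 logarithm.

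For a bundle $S$ and a real number $y$, let $\mathbf C[S,y]=\{f\in\mathbf C: f(S)=y\}$.

**Definition 1 (Extended teaching dimension).** *A set $T$ of bundles isolates a function $g:2^I\to\mathbb R$ if every $f\in\mathbf C\setminus\{g\}$ differs from $g$ on some bundle of $T$. We denote by $X(\mathbf C)$ the least $x$ such that every $g$ is isolated by at most $x$ bundles.*

An isolating set is a teaching set if $g\in\mathbf C$, and a certificate of non-membership otherwise. Our $X$ differs from the parameter of [8] by at most one. The next definition is a form of the fractional parameter of [2], with a name borrowed from [1].

**Definition 2 (Haystack number).** *An $\varepsilon$-haystack in $\mathbf C$ consists of a function $g:2^I\to\mathbb R$ and a finitely supported probability distribution $\mu$ on $\mathbf C\setminus\{g\}$ such that*
$$\mu\{f: f(S)\ne g(S)\}\le\varepsilon\quad\text{for every bundle } S.$$
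*We denote by $h(\mathbf C)$ the supremum of $1/\varepsilon$ over all haystacks in $\mathbf C$.*

The following lower bounds are standard adversary arguments.

**Proposition 1.** *We have $h(\mathbf C)\le X(\mathbf C)\le Q(\mathbf C)+1$. Moreover, if a randomized elicitor asks at most $q$ queries and learns each $f\in\mathbf C$ with probability at least $\rho>0$, then $h(\mathbf C)\le(q+1)/\rho$.*

*Proof.* If $T$ isolates the function $g$ of an $\varepsilon$-haystack, the union bound gives $1\le|T|\varepsilon$. Hence $h\le X$.

Next, answer an optimal elicitor according to $g$, until it halts or the answers contradict $\mathbf C$. It asks at most $Q(\mathbf C)$ queries, and at most one member of $\mathbf C$ agrees with the answers. If that member is not $g$, one more bundle excludes it. Hence $X\le Q+1$.

Finally, fix an $\varepsilon$-haystack and the random choices of the randomized elicitor. Run the elicitor on $g$ for at most $q$ queries. The valuations that differ from $g$ on a queried bundle have probability at most $q\varepsilon$. All others produce the same output. Any single valuation in the support of $\mu$ has probability at most $\varepsilon$, since it differs from $g$ somewhere. Averaging over the random choices gives $\rho\le(q+1)\varepsilon$. □

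## 3 Tame classes of valuations

In this section, we define the quantities that replace $|\mathbf C|$, and we bound them for classes with real parameters.

### 3.1 Decomposable classes

The following recursive definition imitates the behavior of the dimension and degree of an algebraic variety under hyperplane sections. The use of dimension and degree to bound numbers of evaluations goes back at least to Heintz and Schnorr [9].

**Definition 3 (Pieces).** *Let $r,d\ge0$ and $w,D\ge1$ be integers.*

- *A $(0,w)$-piece is a class with at most one member.*
- *For $r\ge1$, a class $\mathbf P$ is an $(r,w)$-piece if $\mathbf P[S,y]$ is $(r-1,w)$-decomposable for every $y$ and every bundle $S$ on which the members of $\mathbf P$ do not all agree. We call $r$ the rank and $w$ the weight of the piece.*
- *A class is $(d,D)$-decomposable if it is a finite union of pieces of rank at most $d$ whose weights sum to at most $D$.*

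**Definition 4 (Tame class).** *A class is tame if it is $(d,D)$-decomposable with $d$ and $\log D$ polynomial in $m$.*

**Proposition 2.**

1. *A finite class $\mathbf C$ is $(0,|\mathbf C|)$-decomposable.*
2. *A class contained in an affine space of dimension $r$ is an $(r,1)$-piece.*
3. *Subclasses of $(r,w)$-pieces are $(r,w)$-pieces, and subclasses of $(d,D)$-decomposable classes are $(d,D)$-decomposable.*
4. *A union of $K$ classes, each $(d,D)$-decomposable, is $(d,KD)$-decomposable.*

*Proof.* Items 1 and 4 are immediate. Item 2 follows by induction on $r$, because fixing a nonconstant coordinate lowers the dimension of an affine space. Item 3 follows by induction on the rank, intersecting every piece with the subclass. □

### 3.2 Classes with real parameters

An *expression* of size $s$ in the parameters $\theta\in\mathbb R^n$ is a sequence of at most $s$ instructions. Each instruction loads a parameter or a real constant, or applies one of $+,-,\times,\div,\exp,\ln$ to earlier results. The value of the expression is the last result. The expression is *defined* at $\theta$ if no instruction divides by zero or takes the logarithm of a nonpositive number. It is thus an analytic function on an open set.

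The *sign* of an expression at $\theta$ is $+$, $0$, $-$, or "undefined". The signs of a family of expressions form its *sign vector* at $\theta$.

**Definition 5 (Description size).** *Let $\ell\ge m$. A class has description size $\ell$ if it can be written as $\{f_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^n$ and $n\le\ell$, and there is a family $E$ of at most $2^\ell$ expressions of size $\ell$ with the following property. For every sign vector $\sigma$ of $E$ and every bundle $S$, some expression of size $\ell$ is defined and equal to $f_\theta(S)$ at all $\theta\in\Theta$ with sign vector $\sigma$.*

The set $\Theta$ is arbitrary, and exponentially many comparisons are allowed. Discrete data can be encoded in the signs of extra parameters.

For instance, every gate of a read-once formula [19] outputs a sum of some of the $m$ multipliers. Which sum it outputs is determined by the bundle, the shape of the formula, and the signs of the $3^m$ combinations of the multipliers with coefficients in $\{-1,0,1\}$. So read-once formulas have polynomial description size. The same reasoning applies to the classes $\mathbf G_k$, $\mathbf{Tool}_t$, $\mathbf{Tool}_{-t}$ and $\mathbf{INT}$ of [17], and to OR, XOR and XOS bids of polynomial length. The definition also covers sums of polynomially many powers of additive functions, and polynomial-size neural networks with ReLU or sigmoid gates.

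We use Sard's theorem, by which the critical values of a smooth map have measure zero. We also use the following case of Khovanskii's bound ([13]; see also [7, Section 3]).

**Khovanskii's bound.** *The solution set in $\mathbb R^k$ of a finite system of polynomial equations of degree at most 2 in $z_1,\dots,z_k,e^{z_1},\dots,e^{z_k}$ has $2^{O(k^2)}$ connected components. The implied constant is absolute.*

Let $\tau$ be a list of equations $\varphi_1=y_1,\dots,\varphi_j=y_j$, where the $\varphi_i$ are expressions and the $y_i$ are real numbers. Let $W(\tau)$ be the set of points at which the $\varphi_i$ are defined, the equations hold, and the gradients $\nabla\varphi_i$ are linearly independent. This set is empty or a smooth manifold of dimension $n-j$. For the empty list it is $\mathbb R^n$.

A *critical value of $\varphi$ on $\tau$* is a value $\varphi(\theta)$ at a point $\theta\in W(\tau)$ where $\varphi$ is defined and $\nabla\varphi$ lies in the span of the $\nabla\varphi_i$.

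**Lemma 1.** *If $n\le s$ and $\varphi,\varphi_1,\dots,\varphi_j$ have size $s$, then $\varphi$ has $2^{O(s^6)}$ critical values on $\tau$.*

*Proof.* We may assume $j\le n$. Introduce variables for $\theta$, for the result of each instruction, and for the $n$ partial derivatives of each result. For each divisor or argument of a logarithm $z$, add a variable $u$ with $uz=1$. Write $z'=\ln z$ as $e^{z'}=z$. The instructions and the chain rule then become equations of degree at most 2 in the variables and their exponentials, with $O(1)$ auxiliary variables for each. These equations are solvable exactly at the points $\theta$ where all the expressions are defined.

Let $J$ be the $j\times n$ matrix of the variables representing the gradients $\nabla\varphi_i$. Add an unknown $n\times j$ matrix $M$, an unknown row vector $\lambda$, and the equations
$$\varphi_i=y_i\ \ (1\le i\le j),\qquad JM=\mathrm{Id}_j,\qquad\nabla\varphi=\lambda J .$$
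The system has $O(s^3)$ variables, so its solution set has $2^{O(s^6)}$ components. The critical values are the image of this set under the coordinate representing $\varphi$. By Sard's theorem on $W(\tau)$, the image has measure zero. Each component is therefore mapped to a single point. □

The next lemma is a variant of the bound of Karpinski and Macintyre [12], and uses their method of generic thresholds. We give a proof because our expressions are only partially defined.

**Lemma 2.** *If $n\le s$, then $k$ expressions of size $s$ have at most $(4ks+1)^n\,2^{O(s^6)}$ sign vectors on $\mathbb R^n$.*

*Proof.* Let $F$ be the family of all nonempty prefixes of the expressions, so that $|F|\le ks$. It suffices to count the sign vectors of $F$. Choose a witness point for each of them. Let $\eta>0$ be smaller than the absolute value of every nonzero value taken by a member of $F$ at a witness.

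For each $\varphi\in F$, choose thresholds
$$-\eta<t_{\varphi,1}<t_{\varphi,2}<0<t_{\varphi,3}<t_{\varphi,4}<\eta .$$
By Sard's theorem, applied to each subfamily of $F$ on its common domain, almost every choice has the following property. Whenever distinct members of $F$ each equal one of their own thresholds at a point, their gradients there are independent. In particular, there are at most $n$ such members. Fix a choice with this property.

For a sign vector $\sigma$, let $Z_\sigma$ be the set of points at which every $\varphi$ with $\sigma_\varphi\ne$ "undefined" is defined and satisfies
$$\varphi\le t_{\varphi,1}\ \text{ if }\sigma_\varphi=-,\qquad t_{\varphi,2}\le\varphi\le t_{\varphi,3}\ \text{ if }\sigma_\varphi=0,\qquad\varphi\ge t_{\varphi,4}\ \text{ if }\sigma_\varphi=+ .$$
This set contains the witness of $\sigma$.

The set $Z_\sigma$ is closed. Indeed, its constraints keep every divisor and every argument of a logarithm away from zero. By induction on its length, each prefix defined under $\sigma$ is therefore defined at any limit point of $Z_\sigma$, and satisfies its constraint there.

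The sets $Z_\sigma$ are also pairwise disjoint. Given two sign vectors, take a shortest prefix on which they differ. The signs of its own shorter prefixes determine whether it is defined. So it is defined under both vectors, and its two constraints are incompatible.

We can choose a point $c$ whose distances to the sets $Z_\sigma$ are all different. To see this, suppose a point is equidistant from two disjoint nonempty closed sets. Moving it slightly towards a nearest point of the first set makes it strictly closer to that set. Thus the equidistant points form a closed set with empty interior, and finitely many such sets cannot cover $\mathbb R^n$.

Let $a_\sigma$ be a point of $Z_\sigma$ nearest to $c$, and let $\tau$ list the constraints of $Z_\sigma$ that hold with equality at $a_\sigma$. Then $\tau$ has at most $n$ equations and $a_\sigma\in W(\tau)$. Near $a_\sigma$, the manifold $W(\tau)$ is contained in $Z_\sigma$. Hence $\|a_\sigma-c\|^2$ is a critical value of $\|\theta-c\|^2$ on $\tau$.

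Up to order, there are at most $(4ks+1)^n$ possible lists $\tau$. By Lemma 1, each gives $2^{O(s^6)}$ critical values. Different sign vectors give different values, and the bound follows. □

We can now decompose a parametrized class. An answer that is not a critical value lowers the dimension of the manifold of candidate parameters. The critical values are few enough that we can split the candidates according to all of them in advance.

**Theorem 1.** *Every class of description size $\ell$ is $(\ell,2^{O(\ell^8)})$-decomposable. In particular, classes of polynomial description size are tame.*

*Proof.* By Lemma 2, the family $E$ has $2^{O(\ell^6)}$ sign vectors. By Proposition 2(4), it suffices to treat the parameters with one fixed sign vector. So we may assume that $f_\theta(S)=\varphi_S(\theta)$ for all $\theta\in\Theta$, where each $\varphi_S$ has size $\ell$.

Let $\tau$ be a list of $j\le n$ equations of the form $\varphi_S=y$. Consider all the expressions $\varphi_S-y$, where $S$ is any bundle and $y$ is a critical value of $\varphi_S$ on $\tau$. By Lemma 1, there are at most $2^m2^{O(\ell^6)}$ of them. Their sign vectors divide $W(\tau)\cap\Theta$ into nonempty sets, which we call the *cells* of $\tau$. By Lemma 2, the number of cells is at most an integer $B=2^{O(\ell^7)}$ that does not depend on $\tau$.

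We claim that, for every cell $\Gamma$ of $\tau$, the class $\mathbf P_\Gamma=\{f_\theta:\theta\in\Gamma\}$ is an $(n-j,B^{n-j})$-piece. The proof is by downward induction on $j$.

Suppose that the members of $\mathbf P_\Gamma$ disagree on a bundle $S$. If $\varphi_S$ took a critical value at one point of $\Gamma$, it would take that value throughout $\Gamma$, by the definition of cells. So it takes no critical value on $\Gamma$. Consequently, at every point of $\Gamma$, the gradient $\nabla\varphi_S$ is outside the span of the gradients of $\tau$.

For $j=n$ this is impossible, so $\mathbf P_\Gamma$ has one member, as required. For $j<n$, take any $y$, and let $\tau'$ be $\tau$ followed by the equation $\varphi_S=y$. We have just shown that
$$\{\theta\in\Gamma:\varphi_S(\theta)=y\}\subseteq W(\tau')\cap\Theta .$$
Thus $\mathbf P_\Gamma[S,y]$ is covered by the classes of the at most $B$ cells of $\tau'$. By induction, each of these is an $(n-j-1,B^{n-j-1})$-piece. By Proposition 2(3), $\mathbf P_\Gamma[S,y]$ is $(n-j-1,B^{n-j})$-decomposable. This proves the claim.

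The cells of the empty list cover $\Theta$. Hence the class is $(n,B^{n+1})$-decomposable. □

### 3.3 Classes in PTE

We say that a class is *elicitable in time $\ell$* if eliciting a valuation, and then evaluating the result on any given bundle without further queries, takes at most $\ell$ steps. We allow either the bit model, or computation trees over the reals with the instructions of Section 3.2 and sign tests.

**Theorem 2.** *A class elicitable in time $\ell\ge m$ is $(O(\ell),2^{O(\ell^8)})$-decomposable. In particular, every class in PTE is tame.*

*Proof.* In the bit model there are $2^{O(\ell)}$ possible outputs, and Proposition 2(1) applies.

In the real model, take as parameters the answers received by the elicitor, padded with zeros. For each bundle $S$, elicitation followed by evaluation at $S$ is a computation tree with at most $3^\ell$ tests. Each tested quantity and each output is an expression of size $O(\ell)$. Let $E$ contain the tested quantities of all $2^m$ trees. The sign vector of $E$ determines the path taken in each tree. So the class has description size $O(\ell)$, and Theorem 1 applies. □

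## 4 Generalized elicitation with exponentially many classes

In this section, the elicitor knows only that the valuation belongs to one of $K$ classes, where $K$ may be exponential. We first show that haystacks are the only obstacle to eliciting a tame class. For finite classes, the next theorem reduces to the familiar greedy bound [4, 18].

**Theorem 3.** *If $\mathbf C$ is $(d,D)$-decomposable, then $Q(\mathbf C)\le\lceil 2h(\mathbf C)\ln(2^dD)\rceil$.*

*Proof.* The elicitor keeps a list of pieces whose union is the set of remaining candidates, starting from the given decomposition. After receiving the answer $y$ on a bundle $S$, it updates the list as follows.

- A piece whose members agree on $S$ is kept if their value is $y$, and is dropped otherwise.
- Any other $(r,w)$-piece $\mathbf P$ is replaced by an $(r-1,w)$-decomposition of $\mathbf P[S,y]$.

Initially and after each update, the elicitor deletes empty pieces, gives every singleton rank 0 and weight 1, and deletes repeated singletons.

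Let the *mass* of an $(r,w)$-piece be $w2^r$, and let $\Phi$ be the total mass. Initially $\Phi\le2^dD$. As long as two candidates remain, $\Phi\ge2$.

Let $A(S,y)$ be the mass of the pieces all of whose members have value $y$ on $S$. Choose $g(S)$ to be a value $y$ maximizing $A(S,y)$, and put
$$b(S)=\Phi-A(S,g(S)).$$
When the answer on $S$ is $y$, every piece not counted in $A(S,y)$ loses at least half its mass. So asking $S$ lowers $\Phi$ by at least $b(S)/2$, whatever the answer is.

Suppose two candidates remain. The pieces other than $\{g\}$ have total mass at least $\Phi-1\ge1$. Choose a member different from $g$ in each of them, and give it probability proportional to the mass of its piece. A chosen member can differ from $g$ on $S$ only if its piece is counted in $b(S)$. We have thus built an $\varepsilon$-haystack with $\varepsilon=\max_S b(S)/(\Phi-1)$. It follows that
$$\max_S b(S)\ge\frac{\Phi-1}{h(\mathbf C)} .$$

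The elicitor asks a bundle attaining this maximum. Each query then multiplies $\Phi-1$ by at most $1-1/(2h(\mathbf C))$. Within the stated number of queries we get $\Phi-1<1$, and only one candidate remains. □

The next lemma shows that a haystack can be detected in a small subclass. Conditions on small subsets play a similar role in the inference dimension of Kane et al. [11].

**Lemma 3.** *Let $t\ge1$ and $q\ge0$ be integers. If every subclass of $\mathbf C$ with at most $t(q+1)$ members can be elicited with $q$ queries, then $h(\mathbf C)\le e\,2^{m/t}(q+1)$.*

*Proof.* Let $(g,\mu)$ be an $\varepsilon$-haystack, and draw $k=t(q+1)$ independent samples from $\mu$. By Proposition 1, applied to the class of sampled valuations, there are at most $q+1$ bundles such that every sample differs from $g$ on one of them. So there is always a bundle on which at least $t$ of the $k$ samples differ from $g$.

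For a fixed bundle, this event has probability at most $\binom kt\varepsilon^t\le(e(q+1)\varepsilon)^t$. Summing over the bundles gives $1\le2^m(e(q+1)\varepsilon)^t$, which is the claimed bound. □

**Theorem 4.** *Let $\mathbf C_1,\dots,\mathbf C_K$ be $(d,D)$-decomposable, and let $t\ge1$ and $q\ge0$ be integers. Assume that every union of at most $t(q+1)$ of these classes can be elicited with $q$ queries. Then*
$$Q(\mathbf C_1\cup\dots\cup\mathbf C_K)\le\left\lceil4\cdot2^{m/t}\,(q+1)\,(d+\log D+\log K)\right\rceil .$$

*Proof.* Any $t(q+1)$ members of the whole union lie in at most $t(q+1)$ of the classes. So Lemma 3 bounds the haystack number of the union by $e\,2^{m/t}(q+1)$. The union is $(d,KD)$-decomposable. Apply Theorem 3, and note that $2e\ln2<4$. □

**Corollary 1.** *Let $\ell$ be a polynomial, and let $t=t(m)=\Omega(m/\log m)$ be a positive integer. Consider $2^{\mathrm{poly}(m)}$ classes, each of which has description size $\ell(m)$ or is elicitable in time $\ell(m)$. Their union is in PQE if and only if, for some polynomially bounded $q$, every union of at most $t(q+1)$ of them can be elicited with $q$ queries.*

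*Proof.* The condition is necessary because $Q$ does not increase on subclasses. It is sufficient by Theorems 1, 2 and 4, since $2^{m/t}$ is polynomial. □

The next theorem shows that Corollary 1 fails for every $t=o(m/\log m)$, even for classes with one member each.

**Theorem 5.** *Let $1\le t\le(m-1)/2$ be an integer, $K=\lfloor2^{(m-1)/(2t)}\rfloor$ and $q=2\lceil\log 2t\rceil$. There are $K$ valuations such that any $t(q+1)$ of them can be elicited with $q$ queries, while eliciting all of them requires at least $(K-1)/(2t)$ queries.*

*Proof.* There are at most $K^{2t}\le2^{m-1}$ nonempty sets $U\subseteq\{1,\dots,K\}$ with $|U|\le2t$. Assign a different nonempty bundle $S_U$ to each. Let $f_i(S_U)=1$ if $i\in U$, and let all other values of $f_i$ be 0.

Any $t(q+1)$ indices can be divided into at most $q/2+1$ groups of size at most $2t$. Then $q/2$ queries find the right group, and a binary search with $q/2$ more queries finds the index. For the whole class, an answer 0 excludes at most $2t$ candidates, which gives the lower bound. □

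For one natural exponential union, we can also bound the running time. Every valuation has a unique representation $f(S)=\sum_{J\subseteq S}c(J)$, called the hypercube representation in [17]. For an *interval valuation*, the coefficients $c(J)$ vanish unless $J$ is a nonempty interval of a linear order of the items. If the order is unknown, we have a union of $m!$ classes. This is scenario c) of [17, Section 3.5], whose complexity was left open. We combine a test on few bundles with the removal of minimal terms used in [19].

**Theorem 6.** *Interval valuations with unknown order can be elicited in polynomial time, with $O(m^5)$ queries.*

*Proof.* Let $u$ be $f$ minus the terms found so far. One query evaluates $u$ on a bundle. Call a bundle $U$ *active* if it contains an interval whose nonzero term has not been found yet. We claim that $U$ is active if and only if $u(U\setminus Z)\ne0$ for some $Z\subseteq U$ with $|Z|\le2$.

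If $U$ is not active, all these values are zero. Otherwise, let $J$ be an inclusion-maximal interval in $U$ with a nonzero term not yet found, and let $a,b$ be its endpoints, possibly equal. Every interval containing $a$ and $b$ contains $J$. Hence
$$u(U)-u(U\setminus\{a\})-u(U\setminus\{b\})+u(U\setminus\{a,b\})=c(J)\ne0,$$
which proves the claim. Activity can therefore be tested with $O(m^2)$ queries, without knowing the order.

If $I$ is not active, we are done. Otherwise, start from $U=I$ and go through the items once, deleting an item whenever the remaining bundle is active. The resulting $U$ is a minimal active bundle, so it is a new term and $c(U)=u(U)$. There are $O(m^2)$ terms, and each is found with $O(m^3)$ queries. □

## 5 Characterizing poly-query elicitation

The results of the previous sections combine into the following characterization.

**Theorem 7.** *Let $\mathbf C$ be a tame class, for instance any class of polynomial description size. The following are equivalent.*

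1. *$\mathbf C\in PQE$.*
2. *$X(\mathbf C)$ is polynomial. That is, $\mathbf C\in NPQE$, and every function outside $\mathbf C$ can be shown to lie outside $\mathbf C$ by its values on polynomially many bundles.*
3. *$h(\mathbf C)$ is polynomial.*
4. *For some polynomially bounded $q$, every subclass with at most $m(q+1)$ members can be elicited with $q$ queries.*
5. *Some randomized elicitor asks polynomially many queries and learns each $f\in\mathbf C$ with probability at least $1/\mathrm{poly}(m)$.*

*Proof.* Condition 1 implies 2 by Proposition 1, and it clearly implies 4 and 5. Conditions 2 and 5 each imply 3 by Proposition 1. Condition 4 implies 3 by Lemma 3 with $t=m$. Finally, 3 implies 1 by Theorem 3. □

Thus, for tame classes, short certificates of non-membership are exactly what must be added to the teaching dimension condition of [17].

Theorem 3 gives $Q=O(X(d+\log D))$. We now show that the product $Xd$ can be avoided.

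**Theorem 8.** *Let $\mathbf C$ be $(d,D)$-decomposable, let $a\ge2$ be real, and let $x=\max\{X(\mathbf C),\,2a\ln a\}$. Then*
$$Q(\mathbf C)\le2ad+x\,(1+\log_aD).$$

*Proof.* Let $\alpha=(a\ln a)/x\le1/2$. We use the list of pieces and the updates from the proof of Theorem 3, but the mass of an $(r,w)$-piece is now $w(1-\alpha)^{-r}$. Define $\Phi$, $g$ and $b$ from these masses as before. Initially $\ln\Phi\le\ln D+2\alpha d$. We always have $\Phi\ge1$, since some piece contains the true valuation. Asking $S$ lowers $\Phi$ by at least $\alpha b(S)$.

The elicitor proceeds in rounds, distinguishing two cases.

- *Case 1: $b(S)\ge\Phi/a$ for some $S$.* It asks $S$. Then $\ln\Phi$ falls by at least $\alpha/a=(\ln a)/x$.
- *Case 2: $b(S)<\Phi/a$ for all $S$.* It asks a set of at most $x$ bundles that isolates $g$. If all answers agree with $g$, the valuation is $g$ and the elicitor stops. Otherwise, it updates the list using one answer that differs from $g$, say on $S$. All pieces counted in $A(S,g(S))$ disappear, so the new mass is at most $b(S)$. Then $\ln\Phi$ falls by at least $\ln a$.

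In every round but the last, $\ln\Phi$ falls by at least $(\ln a)/x$ per query. The number of queries is therefore at most
$$x+\frac{x}{\ln a}(\ln D+2\alpha d)=x+x\log_aD+2ad .\qquad\square$$

Taking $d=0$, $D=|\mathbf C|$ and $a=\max\{2,\sqrt{X(\mathbf C)}\}$ recovers the Moshkov–Hegedüs bound up to a constant factor. For convex classes, we obtain a union theorem with no assumption on dimension or description size.

**Corollary 2.** *If $\mathbf C$ is a union of $K$ convex classes, then $X(\mathbf C)-1\le Q(\mathbf C)=O(X(\mathbf C)\log 2K)$.*

*Proof.* Let $d$ be the largest affine dimension of the classes. By Proposition 2, $\mathbf C$ is $(d,K)$-decomposable. Take $g$ in the relative interior of a class of dimension $d$. Given fewer than $d$ bundles, that class contains a nondegenerate segment through $g$ along which the values of these bundles are constant. Hence $d\le X(\mathbf C)$. Now apply Theorem 8 with $a=2$, and Proposition 1. □

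For Boolean classes, a polynomial extended teaching dimension alone implies polynomial query complexity [8, 10]. We show that this fails for unrestricted valuations. The construction transfers to elicitation the gap between certificates and decision trees that is known for search problems [14].

**Theorem 9.** *There is a finite class $\mathbf{PATH}$ with $X(\mathbf{PATH})\le3$ and $Q(\mathbf{PATH})\ge2^m-2$. It is a union of $2^m-1$ classes, each elicitable with one query, and any $k$ of its members can be elicited with at most $3(1+\log k)$ queries.*

*Proof.* A *route* is a sequence of distinct nonempty bundles that starts with $I$. Assign positive integers $\mathrm{go}(\pi)$ and $\mathrm{end}(\pi)$ to each route $\pi$, all of them different. For $\pi=(S_1,\dots,S_r)$, define
$$f_\pi(S_i)=\mathrm{go}(S_1,\dots,S_{i+1})\ \ (i<r),\qquad f_\pi(S_r)=\mathrm{end}(\pi),$$
and let $f_\pi$ be 0 elsewhere. These valuations form $\mathbf{PATH}$. Those whose route ends at a given bundle are elicited by asking that bundle.

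Given any $g$, let $\sigma=(S_1,\dots,S_j)$ be a longest route such that $j=1$ or $g(S_{j-1})=\mathrm{go}(\sigma)$. Suppose that $f_\pi$ agrees with $g$ on $S_j$ and, if $j>1$, on $S_{j-1}$. Then $\sigma$ is a prefix of $\pi$. If it were a proper prefix, the value $g(S_j)$ would contradict the maximality of $\sigma$. So $\pi=\sigma$, and one more bundle excludes $f_\sigma$ if $f_\sigma\ne g$. Hence $X\le3$. The same bound holds for subclasses, and Theorem 8 with $d=0$ and $a=2$ gives the statement about $k$ members.

For the lower bound, an adversary keeps a route $\sigma$, initially $(I)$, in which only the last bundle has not been asked. When that bundle is asked, the adversary extends $\sigma$ by an unasked nonempty bundle and answers with the $\mathrm{go}$ value of the new route. It answers 0 to any other new query. After at most $2^m-3$ queries, two nonempty bundles remain unasked, so the strategy can be followed throughout. At that point, both $\sigma$ and a one-step extension of $\sigma$ are consistent with all the answers. □

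The class $\mathbf{PATH}$ satisfies conditions 2, 3 and 4 of Theorem 7, but it is not in PQE.

Condition 5 also needs tameness, as a class modeled on an example of [6] shows. For every family of $2^{m-1}$ nonempty bundles, take the valuation that equals a positive code of the family on its members, and 0 elsewhere. One random query identifies the valuation with probability at least $1/2$. A deterministic elicitor can receive $2^{m-1}-2$ zero answers and still be undecided. This class can be predicted online with one mistake, so a small Littlestone dimension cannot replace tameness in Theorem 7.

Finally, [17] asks whether a class must be in PQE when its *non-inferable set* has polynomial size. This set consists of the bundles whose value, for some valuation in the class, cannot be deduced from polynomially many other values. The answer is negative. Fix an item $z$, and take all valuations with $f(S)=f(S\setminus\{z\})$ for every $S$. Each value can be deduced from one other value, by adding or removing $z$, so the non-inferable set is empty. Yet the class has $2^{m-1}-1$ independent values, and each of them needs a query.

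## 6 Conclusions and future research

We have characterized polynomial elicitation with value queries for tame classes, which include all classes of polynomial description size and all classes in PTE. We have also shown that the elicitability of an exponentially large union of such classes is decided by its polynomially large subunions, and we have found the order of the threshold in this criterion.

Some questions remain open. Theorem 9 shows that a characterization of all classes, tame or not, would need conditions of a different kind. The exponent 8 in Theorem 1 has not been optimized. Finally, our general elicitors may spend exponential time choosing a query. Some restriction is needed to avoid this, since choosing queries can be NP-hard already for two classes [17, Theorem 7]. It would be useful to know which exponential unions, besides interval valuations, can be elicited in polynomial time.

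## References

[1] K. Amin, M. Kearns, U. Syed, "Bandits, Query Learning, and the Haystack Dimension", *Proc. COLT*, pp. 87–106, 2011.

[2] S. Arunachalam, A. S. Gilani, N. S. Mande, "Optimal Quantum-Classical Separations for Exact Learning", arXiv:2609.38073, 2026.

[3] A. Blum, J. Jackson, T. Sandholm, M. Zinkevich, "Preference Elicitation and Query Learning", *Journal of Machine Learning Research*, Vol. 5, pp. 649–667, 2004.

[4] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, "Oracles and Queries That Are Sufficient for Exact Learning", *Journal of Computer and System Sciences*, Vol. 52, 1996.

[5] H. Chase, J. Freitag, "Bounds in Query Learning", *Proc. COLT*, 2020. arXiv:1904.10122.

[6] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz, "Multiclass Learnability and the ERM Principle", *Journal of Machine Learning Research*, Vol. 16, 2015.

[7] A. Gabrielov, N. Vorobjov, "Complexity of Computations with Pfaffian and Noetherian Functions", in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.

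[8] T. Hegedüs, "Generalized Teaching Dimensions and the Query Complexity of Learning", *Proc. COLT*, pp. 108–117, 1995.

[9] J. Heintz, C. P. Schnorr, "Testing Polynomials Which Are Easy to Compute", *Proc. STOC*, 1980.

[10] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, "How Many Queries Are Needed to Learn?", *Journal of the ACM*, Vol. 43, pp. 840–862, 1996.

[11] D. M. Kane, S. Lovett, S. Moran, J. Zhang, "Active Classification with Comparison Queries", *Proc. FOCS*, 2017.

[12] M. Karpinski, A. Macintyre, "Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks", *Journal of Computer and System Sciences*, Vol. 54, 1997.

[13] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[14] L. Lovász, M. Naor, I. Newman, A. Wigderson, "Search Problems in the Decision Tree Model", *SIAM Journal on Discrete Mathematics*, Vol. 8, 1995.

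[15] M. Moshkov, "Conditional Tests" (in Russian), *Problemy Kibernetiki*, Vol. 40, 1983.

[16] N. Nisan, I. Segal, "The Communication Requirements of Efficient Allocations and Supporting Prices", *Journal of Economic Theory*, Vol. 129, 2006.

[17] P. Santi, V. Conitzer, T. Sandholm, "Towards a Characterization of Polynomial Preference Elicitation with Value Queries in Combinatorial Auctions", full version, September 2004. Short version in *Proc. COLT*, pp. 1–16, 2004.

[18] R. A. Servedio, S. J. Gortler, "Equivalences and Separations Between Quantum and Classical Learnability", *SIAM Journal on Computing*, Vol. 33, 2004.

[19] M. Zinkevich, A. Blum, T. Sandholm, "On Polynomial-Time Preference Elicitation with Value Queries", *Proc. ACM Conference on Electronic Commerce*, pp. 176–185, 2003.
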